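# On Sums of Classes of Small $V_\gamma$ Dimension and the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jordan's theorem places the functions of bounded variation in the Minkowski sum of two classes of $V_\gamma$ dimension one. We ask whether other low-dimensional classes can do the same for all continuous functions. We show that the continuous functions on the real line lie in a sum of two classes of dimension two if and only if the continuum hypothesis holds. Classes of dimension one never suffice, and if the continuum exceeds $\aleph_\omega$, no finite dimension suffices. As an application, we show that the same question is undecidable for absolutely convergent sine series and for Hölder functions of any exponent below one.**

## I. Introduction

A common way to analyze a function class is to write its members as sums of functions from simpler classes. Asor, Duan and Kontorovich [3] observed that the $V_\gamma$ dimension can grow without bound under this operation. If $\mathcal F$ and $\mathcal G$ are the increasing and the decreasing functions on $[a,b]$, then both have dimension one at every scale, while by Jordan's theorem

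$$\mathcal F+\mathcal G=BV[a,b]. \tag{1}$$

Bounded variation is still a strong restriction, which a typical continuous function violates on every interval. It is therefore natural to ask how large the right-hand side of (1) can become when the monotone functions are replaced by other classes of small dimension. In particular, can it contain every continuous function?

The usual axioms of set theory (ZFC) do not decide this question. In Section IV, we prove that two classes of dimension two suffice for the continuous functions on $\mathbb R$ exactly when the continuum hypothesis (CH) holds. In that case they suffice for all Borel functions.

Section V allows any finite number of summands and any finite dimension, and the question remains undecidable. We also show there that three variants have a negative answer in ZFC: summands of dimension one, summands whose shattering threshold may vary, and Riemann integrable functions in place of continuous ones. Finally, Section VI treats trigonometric series and Hölder functions.

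## II. Related work

The $V_\gamma$ and fat-shattering dimensions characterize uniform convergence for bounded classes [2]. Sums and other compositions of bounded classes are studied in [3], [4], [12], and most recently, at the optimal scale, in [1]. These works start from the summands and bound the dimension of the sum. We start from the sum and look for summands, which must then be unbounded. We know of no earlier result on this question beyond (1). The classes we construct are weak VC-major in the sense of Baraud [5].

The closest work in technique is that of Bays, Ben-Neria, Kaplan and Simon [6], continued in [9]. They construct a cofinal family of finite subsets of $\omega_1$ with VC-dimension two, and show that such a family on $\omega_n$ has VC-dimension greater than $n$. Our Lemma 7 adapts their selection argument [6, Proposition 3.3], which is of the kind introduced by Kuratowski [15]. Two further difficulties arise here. Our construction must reproduce prescribed real values at every point, which requires controlling a set system and its dual together. In the converse direction, we may assume nothing about the size of the level sets, and we use Baire category instead. The construction rests on a function of Todorcevic [16] and on an elimination argument familiar from strongly chordal graphs [13].

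Undecidable problems in learning theory appear in [7], [8]. An earlier equivalent of CH that concerns sums is due to Davies [11], who represents functions of two variables as pointwise finite sums of products $g_n(x)h_n(y)$.

## III. Definitions

Let $\mathcal F$ be a class of real functions on $\Omega$ and let $\gamma>0$. A finite set $S\subset\Omega$ is *$\gamma$-fat shattered* by $\mathcal F$ if there is a witness $r:S\to\mathbb R$ such that every $y\in\{-1,1\}^S$ admits an $f\in\mathcal F$ with

$$y(x)(f(x)-r(x))\ge\gamma,\qquad x\in S.$$

It is *$V_\gamma$-shattered* if $r$ can be taken constant. The suprema of the sizes of such sets are $\mathrm{fat}_\gamma(\mathcal F)$ and $V_\gamma(\mathcal F)$, respectively. Put $V(\mathcal F)=\sup_\gamma V_\gamma(\mathcal F)$. We call a class *decomposable* if it is contained in a Minkowski sum $\mathcal F_1+\dots+\mathcal F_k$ with every $V(\mathcal F_j)$ finite.

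When $\Phi\subset\mathcal F_1+\dots+\mathcal F_k$, we fix for each $f\in\Phi$ a representation

$$f=u^1_f+\dots+u^k_f,\qquad u^j_f\in\mathcal F_j. \tag{2}$$

No measurability is assumed. The dimension of an indexed family $u=(u_f)_{f\in\Phi}$ is that of the set of its members.

An *ideal* is a nonempty family of sets closed under subsets and finite unions. A *$\sigma$-ideal* is also closed under countable unions. Given a $\sigma$-ideal on $\Phi$, we call its members *null* and all other subsets *positive*, and we use "almost all" accordingly. For positive $A\subset\Phi$, define

$$X_u(A)=\{x\in\Omega:\text{ for some }R,\ u_f(x)\le R\text{ for almost all }f\in A\}.$$

The set $\{f\in A:u_f(x)\le t\}$ is positive for all large $t$. If $x\notin X_u(A)$, then $\{f\in A:u_f(x)\ge t\}$ is positive for every $t$.

The spaces $C[a,b]$ and $C(\mathbb R)$ carry the topology of uniform convergence on compact sets, and their null sets are the meager sets. A class is *rich on $Z$* if, for some $\delta>0$, it $\delta$-fat shatters every finite subset of $Z$. A somewhere dense subset of either space, and hence any nonmeager subset, is rich on the whole domain. Indeed, its closure contains all continuous $f$ with $\sup|f-f_0|\le2\delta$, for some $f_0$ and $\delta>0$.

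We write $\mathfrak c=|\mathbb R|$ and $\mathbb N=\{1,2,\dots\}$, and $\omega_1$ is the set of countable ordinals. CH is the statement $\mathfrak c=\aleph_1$. We assume that ZFC is consistent. Each of CH and $\mathfrak c>\aleph_\omega$ is then consistent with it [14].

## IV. Sums of two classes

Our main result is the following.

**Theorem 1.** *The following are equivalent:*

1. *CH holds.*
2. *Every Borel function on $\mathbb R$ lies in $\mathcal F+\mathcal G$, for some fixed classes with $V(\mathcal F),V(\mathcal G)\le2$.*
3. *$C(\mathbb R)\subset\mathcal F+\mathcal G$ for some classes with $V(\mathcal F),V(\mathcal G)\le2$.*

*In 2) and 3), neither bound can be lowered to one.*

We begin with the construction, which uses the function denoted $\bar\rho$ in [16, Section 3.2].

**Theorem ([16]).** *There are numbers $\rho(\alpha,\beta)\in\mathbb N$, for $\alpha<\beta<\omega_1$, such that whenever $\alpha<\beta<\eta$,*

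$$\begin{aligned}\rho(\alpha,\eta)&\ne\rho(\beta,\eta),\\ \rho(\alpha,\beta)&\le\max\{\rho(\alpha,\eta),\rho(\beta,\eta)\},\\ \rho(\alpha,\eta)&\le\max\{\rho(\alpha,\beta),\rho(\beta,\eta)\}.\end{aligned} \tag{3}$$

Call a system $s=(s_\beta)_{\beta<\omega_1}$ of real sequences *admissible* if each $s_\beta$ increases to infinity and

$$s_\alpha(n)\le s_\beta(n)\quad\text{whenever }\alpha<\beta\text{ and }\rho(\alpha,\beta)\le n. \tag{4}$$

For $\alpha<\beta$, write $s[\alpha,\beta]=s[\beta,\alpha]=s_\beta(\rho(\alpha,\beta))$.

**Lemma 2.** *Let $s$ be admissible and $r\in\mathbb R$. Join distinct $\alpha,\beta<\omega_1$ by an edge when $s[\alpha,\beta]<r$. Then every cycle of length six has two opposite vertices that are adjacent.*

*Proof:* Let $\ell_\beta$ be the number of $n$ with $s_\beta(n)<r$. Then $\alpha<\beta$ are adjacent exactly when $\rho(\alpha,\beta)\le\ell_\beta$. We record two consequences.

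(a) If $\alpha<\beta$ are adjacent, then $\ell_\alpha\ge\ell_\beta$. This follows from (4) with $n=\ell_\beta$.

(b) If $\alpha<\alpha'<\beta$ and both $\alpha,\alpha'$ are adjacent to $\beta$, then $\rho(\alpha,\alpha')\le\ell_\beta\le\ell_{\alpha'}$ by (3) and (a). Hence $\alpha$ and $\alpha'$ are adjacent.

Among the vertices of the cycle that minimize $\ell$, let $\beta$ be the largest. By (a), its two neighbors on the cycle are smaller than $\beta$. Call them $\alpha<\alpha'$, and let $\eta$ be the other neighbor of $\alpha'$ on the cycle. Then $\eta$ is opposite to $\alpha$. By (b), $\alpha$ is adjacent to $\alpha'$ and $\rho(\alpha,\alpha')\le\ell_\beta$.

If $\eta<\alpha'$, then (b) applied at $\alpha'$ shows that $\alpha$ and $\eta$ are adjacent. If $\eta>\alpha'$, the same conclusion follows from

$$\rho(\alpha,\eta)\le\max\{\rho(\alpha,\alpha'),\rho(\alpha',\eta)\}\le\max\{\ell_\beta,\ell_\eta\}=\ell_\eta.$$

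■

**Theorem 3.** *Let $\mathcal H$ be any class of real functions on $\Omega$ with $|\mathcal H|,|\Omega|\le\aleph_1$. Then $\mathcal H\subset\mathcal F+\mathcal G$ for some classes with $V(\mathcal F),V(\mathcal G)\le2$.*

*Proof:* Identify $\mathcal H$ and $\Omega$ with disjoint subsets of $\omega_1$. Given $\beta$ and $n$, there is at most one $\alpha<\beta$ with $\rho(\alpha,\beta)=n$. If it exists and $\{\alpha,\beta\}$ consists of a function $f\in\mathcal H$ and a point $x\in\Omega$, put $w_\beta(n)=f(x)$. Otherwise put $w_\beta(n)=0$.

We construct admissible systems $s,s'$ with $s_\beta(n)-s'_\beta(n)=w_\beta(n)$, by recursion on $\beta$ and then on $n$. Choose two numbers with this difference, both larger than each of the following:

- the number $n$;
- $s_\beta(n-1)$ and $s'_\beta(n-1)$, if $n>1$;
- $s_\alpha(n)$ and $s'_\alpha(n)$, for the at most $n$ ordinals $\alpha<\beta$ with $\rho(\alpha,\beta)\le n$.

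Define $g_f(x)=s[f,x]$ and $h_f(x)=-s'[f,x]$, so that $f=g_f+h_f$. Let $\mathcal F=\{g_f:f\in\mathcal H\}$ and $\mathcal G=\{h_f:f\in\mathcal H\}$.

Suppose that $\mathcal F$ $V_\gamma$-shatters $\{x_1,x_2,x_3\}$ at a level $r$. Then there are $f_1,f_2,f_3$ such that $s[f_i,x_j]<r$ exactly when $i\ne j$. The cycle $x_1,f_2,x_3,f_1,x_2,f_3$ contradicts Lemma 2. The same argument with $s'$ applies to $-\mathcal G$, which has the same dimensions as $\mathcal G$. ■

The converse requires three lemmas. The first is a standard covering estimate for bounded summands.

**Lemma 4.** *Suppose that (2) holds for $f\in B$, with $|u_f^j|\le R$ on an $n$-point set $S$ and $V_\gamma(u^j)\le d$ for all $j$, where $d\ge1$ and $0<\gamma\le R$. If $S$ is $9k\gamma$-fat shattered by $B$, then for an absolute constant $C$,*

$$n\le Ckd\,(R/\gamma)\log^2(2nR/\gamma).$$

*Proof:* Restrict all families to $B\times S$, and cover $[-R,R]$ by $\lceil R/\gamma\rceil$ intervals of length $2\gamma$. In a set that is $2\gamma$-fat shattered by $u^j$, the points whose witnesses fall in one interval are $V_\gamma$-shattered at its midpoint. Hence $\mathrm{fat}_{2\gamma}(u^j)\le2dR/\gamma$.

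By [2, Section 3], a $[-R,R]$-valued class on $n$ points with $\mathrm{fat}_{2\gamma}\le D$, where $D\ge1$, has a supremum-norm cover of radius $8\gamma$ and size $\exp(O(D\log^2(2nR/\gamma)))$. Adding the $k$ covers gives a cover of $B$ of radius $8k\gamma$. The $2^n$ functions that shatter $S$ are pairwise at least $18k\gamma$ apart, so this cover has at least $2^n$ elements. ■

Taking $\gamma=\delta/(9k)$ and letting $n\to\infty$ gives:

**Corollary 5.** *Suppose that $V_\gamma(u^j)<\infty$ for all $j$ and $\gamma$. If $B$ is rich on an infinite set $Z$, then the summands in (2) are not uniformly bounded on $B\times Z$.*

In the next two lemmas, $\Phi$ carries an arbitrary $\sigma$-ideal and $B\subset\Phi$ is positive.

**Lemma 6.** *Let $V_\gamma(u)<\infty$, let $\mathcal J$ be an ideal on $\Omega$, and let $Y\subset\Omega$ lie outside $\mathcal J$. Then there are a positive $B'\subset B$, a set $Y'\subset Y$ outside $\mathcal J$, and a sign $\varepsilon$ such that for each $x\in Y'$,*

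$$\varepsilon u_f(x)<\gamma\quad\text{for almost all }f\in B'.$$

*Proof:* Suppose not. Starting from $m=0$, we choose points $x_1,\dots,x_m$ such that all the sets

$$B_y=\{f\in B:y_iu_f(x_i)\ge\gamma\text{ for }i\le m\},\qquad y\in\{-1,1\}^m,$$

are positive. For each $y$ and $\varepsilon$, the points $x\in Y$ for which $\{f\in B_y:\varepsilon u_f(x)\ge\gamma\}$ is null form a member of $\mathcal J$. These finitely many sets do not cover $Y$, and any remaining point serves as $x_{m+1}$. Thus $V_\gamma(u)=\infty$, a contradiction. ■

A *box over $Z\subset\Omega$* is a positive set cut out of $B$ by finitely many conditions of the form $u_f(x)\le t$ or $u_f(x)\ge t$, with $x\in Z$ and $t\in\mathbb Z$. The set $B$ itself is a box.

**Lemma 7.** *Let $m,n\ge0$ be integers, and let $Y_0\subset Y\subset\Omega$ satisfy $|Y_0|\le\aleph_m$ and $|Y|\ge\aleph_{m+n}$. Suppose that for every positive $A\subset B$,*

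$$|X_u(A)\cap Y|\le\aleph_m\quad\text{and}\quad Y_0\not\subset X_u(A).$$

*Then $V_\gamma(u)\ge n+1$ for every $\gamma>0$.*

*Proof:* Take $Y_0\subset Y_1\subset\dots\subset Y_n\subset Y$ with $|Y_i|=\aleph_{m+i}$ for $i\ge1$. For $i=n,\dots,1$ in turn, choose $x_i\in Y_i\setminus Y_{i-1}$ outside $X_u(A)$ for every box $A$ over $Y_{i-1}\cup\{x_{i+1},\dots,x_n\}$. This is possible because there are at most $\aleph_{m+i-1}$ such boxes, and each excludes at most $\aleph_m$ points of $Y$.

Choose an integer $t_0$ for which

$$A_0=\{f\in B:u_f(x_i)\le t_0\text{ for }1\le i\le n\}$$

is positive, and choose $x_0\in Y_0\setminus X_u(A_0)$. Let $t\ge t_0$ be an integer for which $\{f\in A_0:u_f(x_0)\le t\}$ is positive. Call a value *low* if it is at most $t$, and *high* if it is at least $t+\lceil2\gamma\rceil$.

It suffices to realize every pattern of low and high values on $x_0,\dots,x_n$. First impose the condition at $x_0$ and all the low conditions. The resulting set is positive, since it contains the part of $A_0$ that satisfies the condition at $x_0$. Now impose the remaining high conditions one at a time. When we reach $x_i$, the current set is a box over the other $n$ points, which lie in $Y_{i-1}\cup\{x_{i+1},\dots,x_n\}$. By the choice of $x_i$, the set stays positive. ■

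**Theorem 8.** *Suppose that $C(\mathbb R)\subset\mathcal F+\mathcal G$, where $V_\gamma(\mathcal F)$ and $V_\gamma(\mathcal G)$ are finite for all $\gamma$. If $\mathfrak c\ge\aleph_n$, where $n\in\mathbb N$, then both dimensions are at least $n+1$ for all $\gamma$.*

*Proof:* By symmetry, it suffices to treat $\mathcal F$. Write $f=g_f+h_f$ as in (2). Let $\mathcal J$ be the ideal of sets $Y\subset\mathbb R$ such that $|Y\cap(t,\infty)|<\aleph_n$ for some $t$. Lemma 6, applied to $h$ at scale one, gives a nonmeager $B$, a set $Y\notin\mathcal J$ and a sign $\varepsilon$. Negating all functions if necessary, we may assume that $\varepsilon=1$. Thus, for each $x\in Y$,

$$h_f(x)<1\quad\text{for almost all }f\in B. \tag{5}$$

Let $A\subset B$ be nonmeager and put $X=X_g(A)\cap Y$. We claim that $X$ is countable and bounded.

If $X$ were uncountable, it would contain a bounded, countably infinite set $Z$ whose points share the bound $R$ in the definition of $X_g(A)$. After removing countably many meager sets from $A$, we would have $g_f\le R$ and $h_f<1$ throughout $Z$. On a further nonmeager subset, $\sup_Z|f|$ is bounded. Since $f=g_f+h_f$, both summands are then uniformly bounded on $Z$, contrary to Corollary 5.

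Now that $X$ is countable, (5) yields numbers $R_x$ such that almost all $f\in A$ satisfy $f(x)\le R_x$ simultaneously for all $x\in X$. These inequalities define a closed nonmeager subset of $C(\mathbb R)$, which therefore has an interior point. A basic neighborhood of that point restricts values only on a compact interval. Hence $X$ is bounded, and the claim holds.

Let $Y_0$ be a countable unbounded subset of $Y$. Lemma 7 with $m=0$ gives $V_\gamma(g)\ge n+1$. ■

*Proof of Theorem 1:* There are $\mathfrak c$ Borel functions, so Theorem 3 shows that 1) implies 2), which in turn implies 3). If CH fails, Theorem 8 with $n=2$ rules out 3). The last assertion is Theorem 8 with $n=1$. ■

*Remark 9.* The summands in Theorem 1 cannot all have the Baire property. Otherwise, for each continuous $f$, both would be bounded by an integer $R$ on a comeager subset of a rational interval $J$. A nonmeager set of $f$ would share $R$ and $J$. A countable dense subset of that set would then contradict Corollary 5.

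## V. Sums of finitely many classes

We return to a compact interval and allow more summands. The next lemma makes one summand bounded, at the cost of finitely many alephs.

**Lemma 10.** *Let $B$ be positive, $V_\gamma(u)\le d$ and $m\in\mathbb N$. Assume either that $|Y|\ge\aleph_{m+d}$, or that $d\le1$, $m=1$ and $Y$ is uncountable. Then there are a positive $A\subset B$, a set $Y'\subset Y$ of size $\aleph_m$, and a number $R$ such that for each $x\in Y'$,*

$$|u_f(x)|\le R\quad\text{for almost all }f\in A.$$

*Proof:* Apply Lemma 6 with the ideal of sets of cardinality less than $|Y|$. After shrinking $B$ and $Y$ and possibly negating $u$, we have $u_f(x)>-\gamma$ for almost all $f\in B$, for each $x\in Y$. A set of size $\aleph_m$ is not a countable union of smaller sets, so it suffices to find a positive $A\subset B$ with $|X_u(A)\cap Y|\ge\aleph_m$. Suppose there is none.

In the first case, Lemma 7 with any $Y_0\subset Y$ of size $\aleph_m$ gives $V_\gamma(u)\ge d+1$, a contradiction.

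In the second case, fix $f_0\in B$. Passing to an uncountable subset of $Y$, we find an integer $t_0$ such that, for every $x\in Y$, we have $u_{f_0}(x)\le t_0$ and the set $\{f\in B:u_f(x)\le t_0\}$ is positive. Recursively choose distinct $x_\alpha\in Y$, for $\alpha<\omega_1$, with $x_\alpha\notin X_u(A)$ for every box $A$ over $\{x_\beta:\beta<\alpha\}$.

Fix $\beta<\alpha$ and an integer $t\ge t_0$, and use "low" and "high" as in Lemma 7. The members of $B$ that are low at $x_\beta$ form a box. So do those that are high at $x_\beta$, since $x_\beta\notin X_u(B)$. Each of these two boxes has a member that is high at $x_\alpha$, and $f_0$ is low at both points. As $d\le1$, the fourth pattern cannot occur:

$$u_f(x_\alpha)\le t\ \Longrightarrow\ u_f(x_\beta)<t+\lceil2\gamma\rceil.$$

For each $f\in B$, some integer $t\ge t_0$ satisfies the premise for uncountably many $\alpha$, and hence the conclusion for all $\beta$. One $t$ serves a positive set $A$ of indices $f$. Then $X_u(A)$ contains every $x_\beta$, a contradiction. ■

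**Theorem 11.** *Suppose that $C[a,b]\subset\mathcal F_1+\dots+\mathcal F_k$, where $V_\gamma(\mathcal F_j)<\infty$ for all $j$ and $\gamma$. Put $d_j=\min_\gamma V_\gamma(\mathcal F_j)$. Then*

$$\mathfrak c\le\aleph_D,\qquad\text{where }D=\sum_{j<k,\ d_j\ge2}d_j.$$

*Proof:* Suppose that $\mathfrak c\ge\aleph_{D+1}$. Start with the unit ball $B$ and with $Y=[a,b]$. Apply Lemma 10 successively to the families $u^j$ with $j<k$, treating those with $d_j\ge2$ first. We obtain a nonmeager $A\subset B$ and an uncountable set of points at each of which these $k-1$ summands obey a common bound for almost all $f\in A$.

Take a countably infinite set $Z$ of such points, and remove the corresponding meager sets from $A$. The first $k-1$ summands are now uniformly bounded on $A\times Z$. So is the last, because $|f|\le1$. This contradicts Corollary 5. ■

Since $\mathfrak c>\aleph_0$, the case $D=0$ is impossible. Together with Theorem 3, this gives:

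**Corollary 12.** *$C[a,b]$ is contained in no finite sum of classes with $V\le1$. It is decomposable under CH and is not decomposable if $\mathfrak c>\aleph_\omega$. Its decomposability is therefore independent of ZFC.*

The positive result depends on the threshold $r$ being constant. Letting it vary with the point gives the fat-shattering dimension. Letting it vary with the function gives the *VC-major* classes, for which all the sets $\{f>r\}$, with $f\in\mathcal F$ and $r\in\mathbb R$, form a single class of finite VC-dimension.

**Theorem 13.** *$C[a,b]$ is contained in no finite sum of classes whose fat-shattering dimensions are finite at every scale, and in no finite sum of VC-major classes.*

*Proof:* Let $P$ and $Q$ be positive sets for two $\sigma$-ideals, and let $(w_p)_{p\in P}$ be functions on $Q$ with $\mathrm{fat}_1(w)<\infty$. We claim that there are positive $P'\subset P$ and $Q'\subset Q$ and a number $R$ such that, for each $q\in Q'$, we have $w_p(q)\le R$ for almost all $p\in P'$.

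Otherwise $X_w(A)$ is null for every positive $A\subset P$. Suppose that $q_1,\dots,q_m$ and their witnesses have been chosen so that each of the $2^m$ sign patterns is realized, with margin one, on a positive set $A_y$. Choose $q_{m+1}$ outside every $X_w(A_y)$. Choose its witness $r$ so large that $w_p(q_{m+1})\le r-1$ on a positive part of each $A_y$. We also have $w_p(q_{m+1})\ge r+1$ on a positive part of each $A_y$. The construction continues indefinitely, which contradicts $\mathrm{fat}_1(w)<\infty$.

Give $[a,b]$ the ideal of countable sets. For the first assertion, apply the claim successively to all $\pm u^j$, starting from $P=C[a,b]$ and $Q=[a,b]$. Corollary 5 then gives a contradiction as in Theorem 11.

For the second, exchange the roles of $P$ and $Q$ by setting $w_x(f)=\pm u^j_f(x)$. If this family $1$-fat shatters $2^n$ indices $f_y$, $y\in\{-1,1\}^n$, with witnesses $r_y$, then the sets $\{u^j_{f_y}>\pm r_y\}$ shatter $n$ points. So $\mathrm{fat}_1(w)$ is finite and the claim applies. We obtain an uncountable $Y$ and a nonmeager $A$ such that the summands of each $f\in A$ obey a common bound on all but countably many points of $Y$. A countable dense subset of $A$ then has uniformly bounded summands on an infinite set. Since VC-major classes have finite $V$, this contradicts Corollary 5. ■

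Nor can the Borel functions in Theorem 1 be replaced by all functions.

**Theorem 14.** *For no $\gamma>0$ are the Riemann integrable functions on $[0,1]$ contained in a finite sum of classes of finite $V_\gamma$ dimension.*

*Proof:* Suppose that $k$ classes suffice. Let $K$ be the Cantor set, and let $\Phi$ consist of the functions that take values $\pm9k\gamma$ on $K$ and vanish elsewhere. These are Riemann integrable. Call $B\subset\Phi$ *thin* if there are $N\in\mathbb N$ and $Y\subset K$ of size $\mathfrak c$ such that $B$ omits a sign pattern on every $N$-point subset of $Y$. Declare the unions of at most $\mathfrak c$ thin sets to be null.

The set $\Phi$ is positive. Indeed, given $\mathfrak c$ thin sets, a recursion of length $\mathfrak c$ selects pairwise disjoint finite sets on which they omit patterns, and a single $f\in\Phi$ realizes all these patterns.

We prove the following claim. *If $V_\gamma(u)\le d$, $B$ is positive and $Y\subset K$ has size $\mathfrak c$, then $u$ is bounded above on $B'\times Y'$ for some positive $B'\subset B$ and some $Y'\subset Y$ of size $\mathfrak c$.* Applying it successively to all $\pm u^j$ gives a positive set that is thin by Lemma 4, which is the desired contradiction.

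Suppose that the claim fails. Then for every $t$ and every $W\subset Y$ of size $\mathfrak c$,

$$|\{x\in W:u_f(x)>t\}|=\mathfrak c\quad\text{for almost all }f\in B. \tag{6}$$

To see this, split $W$ into $\mathfrak c$ pieces of size $\mathfrak c$. Any exceptional $f$ has $u_f\le t$ on a whole piece, and each piece accounts for a null set of $f$.

For countable $Q\subset Y$, let the *$Q$-cell* of $f\in B$ be $\{f'\in B:u_{f'}=u_f\text{ on }Q\}$. There are at most $\mathfrak c$ cells in all, so the union $E$ of the null cells is null.

Choose arbitrary $f_y\in B\setminus E$, for $y\in\{-1,1\}^{d+1}$, and start with $Q=\emptyset$. For $i=1,\dots,d+1$, perform the following steps.

1. Choose $r_i$ and a set $W\subset Y$ of size $\mathfrak c$ on which $u_{f_y}\le r_i$ for all $y$ with $y_i=-1$. This is possible because $\mathfrak c$ has uncountable cofinality. Put $W_t=W$ for $t\in\mathbb N$.
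2. Treat the $y$ with $y_i=1$ one at a time. The $Q$-cell of $f_y$ is positive. By (6), it contains an $f\notin E$ such that, for every $t\in\mathbb N$, we have $u_f>t$ at $\mathfrak c$ points of $W_t$. Replace $f_y$ by $f$, and shrink each $W_t$ to those points.
3. Choose $x_{i,t}\in W_t$ for every $t\in\mathbb N$, and add these points to $Q$.

Replacements do not change values on $Q$. At the end, therefore, $u_{f_y}(x_{i,t})\le r_i$ if $y_i=-1$, and $u_{f_y}(x_{i,t})>t$ if $y_i=1$. For $t\ge2\gamma+\max_ir_i$, the points $x_{1,t},\dots,x_{d+1,t}$ are $V_\gamma$-shattered. This contradiction proves the claim. ■

## VI. Trigonometric series and Hölder functions

Let $I$ be a nondegenerate interval, $0<A\le\infty$ and $0<L<\infty$. As in [3], let $\mathcal F_{I,A,L}$ consist of the series $\sum_ic_i\sin(\alpha_ix)$ on $I$ with $\|\boldsymbol c\|_1\le L$ and real frequencies $|\alpha_i|\le A$. For $\gamma<L$, its fat-shattering dimension is infinite whenever $I$ is unbounded or $A=\infty$ [3, Theorem 13]. Decomposability separates these two cases.

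**Theorem 15.** *If $A<\infty$, then $\mathcal F_{I,A,L}$ is contained in a sum of two classes with $V=1$. If $A=\infty$, it is contained in no finite sum of such classes, and its decomposability is independent of ZFC.*

*Proof:* If $A<\infty$, every member $f$ is $LA$-Lipschitz. It is therefore the sum of the nondecreasing function $f(x)+LAx$ and the decreasing function $-LAx$.

Let $A=\infty$. The class has size $\mathfrak c$, so it is decomposable under CH. For the negative assertions, consider

$$f_{\boldsymbol c}(x)=\sum_{n\ge1}c_n\sin(nx),\qquad\boldsymbol c\in\ell_1,$$

and take the meager subsets of $\ell_1$ to be null. Choose $Y\subset I\setminus\{\pi\}$ of size $\mathfrak c$ such that $Y\cup\{\pi\}$ is linearly independent over $\mathbb Q$. By Kronecker's theorem, for every finite $S\subset Y$ and $y\in\{-1,1\}^S$ there is an $n\in\mathbb N$ with $y(x)\sin(nx)\ge2/3$ on $S$.

A nonmeager subset of $\ell_1$ is dense in some closed ball, say with center $\boldsymbol c^0$ and radius $3\delta$. It contains a point $\boldsymbol c$ within $\delta$ of $\boldsymbol c^0+3\delta\boldsymbol e_n$, and then $y\,(f_{\boldsymbol c}-f_{\boldsymbol c^0})\ge\delta$ on $S$. Hence every nonmeager set indexes a class that is rich on $Y$. The proof of Theorem 11 now applies, starting from this $Y$ and the ball $\|\boldsymbol c\|_1\le L$, on which $|f_{\boldsymbol c}|\le L$. It gives the same bound $\mathfrak c\le\aleph_D$, and we conclude as in Corollary 12. ■

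Lipschitz functions are decomposable by (1). Undecidability begins as soon as the Hölder exponent drops below one.

**Theorem 16.** *For $0<\alpha<1$, the decomposability of the Hölder space $C^\alpha[0,1]$ is independent of ZFC.*

*Proof:* Under CH, apply Theorem 3. For the other direction, it is consistent that some $\Lambda\subset[0,1]$ with $|\Lambda|\ge\aleph_\omega$ meets every meager set in a countable set. Such a Luzin set is obtained by adding sufficiently many Cohen reals [10, Section 11.3]. Assume that $\Lambda$ exists and that $C^\alpha[0,1]$ lies in a sum of $k$ classes with $V\le d$.

Apply Lemma 10 to each summand in turn, starting from $Y=\Lambda$ and using the meager ideal of the Banach space $C^\alpha[0,1]$. The resulting set of points is an uncountable subset of $\Lambda$, so it is dense in some interval $J$. Take a countable subset $Z$ of it that is still dense in $J$. After discarding countably many meager sets, we have a nonmeager class $B$ whose summands are uniformly bounded on $Z$.

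For each $n$, choose $n$ points of $Z$ with gaps at least $|J|/(2n)$. Assign them arbitrary values $\pm n^{-\alpha}$, interpolate linearly, and extend by constants. The resulting function has supremum norm $n^{-\alpha}$ and Lipschitz constant $O(n^{1-\alpha})$, so its $C^\alpha$ norm is $O(1)$. Since $B$ is dense in a ball, it $\delta n^{-\alpha}$-fat shatters these points for some $\delta>0$ independent of $n$. Lemma 4 with $\gamma=\delta n^{-\alpha}/(9k)$ gives $n=O(n^\alpha\log^2n)$, which is false for large $n$. ■

## VII. Conclusion

We have shown that extending Jordan's decomposition to all continuous functions on the line, with two summands of $V_\gamma$ dimension two, is equivalent to the continuum hypothesis. Two questions remain open. On a compact interval, such a decomposition follows from CH, but Theorem 11 shows only that it implies $\mathfrak c\le\aleph_2$. We do not know whether it implies CH. We also do not know whether $C(\mathbb R)$ can be decomposable, with more summands or larger dimensions, when $\aleph_1<\mathfrak c<\aleph_\omega$.

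## References

[1] Shashaank Aiyer, Yishay Mansour, Shay Moran, Han Shao, and Tom Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

[2] Noga Alon, Shai Ben-David, Nicolò Cesa-Bianchi, and David Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

[3] Ohad Asor, Hubert Haoyang Duan, and Aryeh Kontorovich. On the additive properties of the fat-shattering dimension. *IEEE Transactions on Neural Networks and Learning Systems*, 25(12):2309–2312, 2014.

[4] Idan Attias and Aryeh Kontorovich. Fat-shattering dimension of $k$-fold aggregations. *Journal of Machine Learning Research*, 25, 2024.

[5] Yannick Baraud. Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electronic Journal of Statistics*, 10(2):1709–1728, 2016.

[6] Martin Bays, Omer Ben-Neria, Itay Kaplan, and Pierre Simon. On large externally definable sets in NIP. arXiv:2205.11792, 2022.

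[7] Shai Ben-David, Pavel Hrubeš, Shay Moran, Amir Shpilka, and Amir Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1:44–48, 2019.

[8] Shai Ben-David, Farnam Mansouri, and Anay Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.

[9] Omer Ben-Neria, Itay Kaplan, and George Peterzil. Cofinal families of finite VC-dimension. arXiv:2509.24744, 2025.

[10] Andreas Blass. Combinatorial cardinal characteristics of the continuum. In *Handbook of Set Theory*, pages 395–489. Springer, 2010.

[11] Roy O. Davies. Representation of functions of two variables as sums of rectangular functions, I. *Fundamenta Mathematicae*, 85:177–183, 1974.

[12] Hubert Haoyang Duan. Bounding the fat shattering dimension of a composition function class built using a continuous logic connective. *Waterloo Mathematics Review*, 2(1):4–20, 2012.

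[13] Martin Farber. Characterizations of strongly chordal graphs. *Discrete Mathematics*, 43:173–189, 1983.

[14] Thomas Jech. *Set Theory*. Springer, third edition, 2003.

[15] Casimir Kuratowski. Sur une caractérisation des alephs. *Fundamenta Mathematicae*, 38:14–17, 1951.

[16] Stevo Todorcevic. *Walks on Ordinals and Their Characteristics*. Birkhäuser, 2007.
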